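# A Short Proof That Pattern Recognition Leads to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

Sonsino (1997) showed that myopic players who recognize cycles in past play converge almost surely to a pattern of pure Nash equilibria in every generic "simple" game. We give a short, self-contained proof, for both stationary and dynamic pattern recognition. No route to equilibrium has to be constructed: along a typical nonconvergent path, the best responses to the successors of one recurring profile would span a closed subgame, which puts an equilibrium a single step away. For dynamic recognition the proof needs no bound on pattern lengths. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

People who meet repeatedly in a game with several equilibria may learn to rotate among them. Sonsino (1997) explains such conventions by a model with two modes. When the players are *confused*, each may expect the last profile to be repeated, or to be followed by something that followed it before. When they *recognize a pattern*, they expect it to continue. His main theorem (Propositions 5.2 and 5.3 there) states that play almost surely settles into a cycle of pure equilibria, provided that best responses are unique and every subgame closed under best responses contains a pure equilibrium.

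The original proof is the only one we know. It first builds a route from each profile to an equilibrium, by an extremal argument on admissible sequences in which no consecutive pair occurs twice. It then controls the patterns that may be recognized along the route, bounds the probability of convergence uniformly over histories, and applies Lévy's zero–one law.

We dispense with the routes and the uniform bounds by examining a single typical path. Suppose the players are confused just after the profile $s$ infinitely often. Let $F$ be the set of profiles that ever follow $s$, and let $Q$ be the product of the players' sets of best responses to $F$. Each member of $Q$ gets infinitely many chances to follow $s$, so $Q\subseteq F$. Best responses to $Q$ therefore lie in $Q$, and $Q$ contains an equilibrium. Since this equilibrium follows $s$ directly, pattern recognition has to be controlled only along a constant string.

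Several ingredients come from earlier work. The ideas of combining different players' responses to past successors, and of starting afresh when a pattern is contradicted, are Sonsino's. So is the observation that the stationary model is a case of the dynamic one. Sets closed under best responses were studied by Basu and Weibull (1991), and convergence to such sets in other learning models by Hurkens (1995) and Sanchirico (1996). Saran and Serrano (2010) derive a closure property from recurrence in a finite-memory process. Reducing an almost sure statement to one about "fair" paths is a standard method in program verification (Pnueli, 1983; Baier and Kwiatkowska, 1998). Our contribution is the one-step argument above and the proof organized around it.

Section 2 illustrates the argument and Section 3 sets up the model. Section 4 states the convergence theorem, Section 5 treats games that are not simple, and Section 6 concludes. All proofs are in the Appendix.

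## 2. EXAMPLES

### 2.1. *An Equilibrium One Step Away*

In the Battle of the Sexes, each of two players chooses $A$ or $B$ and wants to match the other. Write $u=(A,B)$, $v=(B,A)$, and $e=(A,A)$. Joint best responses interchange $u$ and $v$.

Suppose the players are confused after $u$ infinitely often, and $v$ has once followed $u$. Sooner or later both expect $v$ on such an occasion, and so they play $u$. Now both $u$ and $v$ have followed $u$. On each later occasion the first player may expect $v$ while the second expects $u$. The result is the equilibrium $e$.

### 2.2. *Staying at the Equilibrium*

Reaching $e$ is not enough. If the history now ends with $u\,e\,v\,u\,e$, the players may recognize the pattern $u\,e\,v$, expect $v$, and leave the equilibrium. Suppose, however, that the last $u$ contradicted a recognized pattern. The model then permits recognition only of patterns that fit into the play after that date. As long as $e$ is repeated, the only such pattern is $e$ itself.

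## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

Let $\Gamma$ be a finite game with player set $I$ and set of pure profiles $S=\prod_{i\in I}S^i$. It is *generic* if each player $i$ has a unique best response $b^i(s)$ to every $s^{-i}$. We consider only generic games and write $b(s)=(b^i(s))_{i\in I}$. A pure Nash equilibrium (PN) is a fixed point of $b$.

DEFINITION. *Simple game.* A *closed subgame* is a nonempty product set $Q\subseteq S$ with $b(Q)\subseteq Q$. The game is *simple* if every closed subgame contains a PN.

### 3.2. *The Learning Process*

A *path* is an infinite sequence $s_1s_2\cdots$ of profiles. Its history through date $t$ is $h_t=s_1\cdots s_t$, which is $z_{t+1}$ in Sonsino's notation.

In a *learning model*, each player observes the history $h$, draws a belief about the opponents' next move from a distribution depending on $h$, and plays a best response. Given $h$, the players act independently. We write $P(x\mid h)$ for the probability that the next profile is $x$. These probabilities determine the law of the path.

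Player $i$ *predicts* $y\in S$ if the belief drawn is the point mass at $y^{-i}$. In that case the player chooses $b^i(y)$.

### 3.3. *Strategic Patterns*

A *pattern* is a nonempty string $p=p_1\cdots p_m$ of profiles. Its length is $l(p)=m$, its *forecast* is $f(p)=p_m$, and its one-period shift is $\mathrm{SH}(p)=p_2\cdots p_mp_1$. We write $p^n$ for $n$ consecutive copies of $p$. A pattern is *basic* if it is not of the form $r^n$ with $n\ge2$. Shifts of basic patterns are basic. A *PN pattern* is one whose entries are all PN. A path *converges to* $p$ if it has the form $hppp\cdots$.

A *frame* $\psi$ assigns to each history either a basic pattern, said to be *recognized*, or the symbol $\theta$, meaning that the players are *confused*. Date $t$ is a *break* if $\psi(h_{t-1})=p\neq\theta$ and $s_t\ne f(p)$.

## 4. CONFUSED LEARNING WITH PATTERN RECOGNITION

### 4.1. *The Assumptions*

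These are Sonsino's assumptions, with his labels. They involve constants $\epsilon,\delta>0$ and positive integers $\bar T,L$. The letters $p,q$ denote basic patterns.

*Assumption A.1.* If $t\ge\bar T$ and $\psi(h_t)=\theta$, each player predicts $s_t$ with probability at least $\epsilon$.

*Assumption A.2.* If $t\ge\bar T$ and $\psi(h_t)=\theta$, then for every $j<t$ with $s_j=s_t$, each player predicts $s_{j+1}$ with probability at least $\epsilon$.

*Assumption B.1.* Recognized patterns have length at most $L$.

*Assumption B.2.* Each $p$ with $l(p)\le L$ has an integer threshold $T_p$, shared by its shifts, with $T_p\,l(p)\ge3L$. If $h$ ends with the string obtained from $p^{T_p}$ by deleting its last entry, then $\psi(h)=p$ and each player predicts $f(p)$ with probability one.

*Assumption B.3.* If $\psi(h)=p_1\cdots p_m$, then $h$ ends with $p_1\cdots p_m\,p_1\cdots p_{m-1}$ when $m\ge3$, with $p_2p_1p_2p_1$ when $m=2$, and with $p_1p_1$ when $m=1$.

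*Assumption B.4.* If $\psi(h)=p$, each player predicts $f(p)$ with probability at least $\delta$.

*Assumption B.5.* If $t\ge\bar T$ is a break, $k\ge0$, and $\psi(h_{t+k})=q$, then $l(q)\le k$.

*Assumption B.6.* If $\psi(h)=p$, then $\psi(h\,f(p))=\mathrm{SH}(p)$.

DEFINITION. *Pattern recognition.* A *confused learning model with dynamic pattern recognition* is a learning model that, with some frame, satisfies all eight assumptions. One with *stationary pattern recognition* satisfies A.1, A.2, B.1, and B.2, with a frame that recognizes $p$ only at the histories described in B.2.

### 4.2. *The Convergence Result*

The substance of the theorem lies in the following statement, which uses neither B.1 nor B.2.

PROPOSITION 4.1. *Consider a learning model on a generic, simple game that satisfies A.1, A.2, and B.3–B.6. Almost every path either converges to a PN pattern or contains arbitrarily long runs of a single PN.*

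Under B.2 a long enough run of an equilibrium never ends. This gives Sonsino's theorem.

PROPOSITION 4.2. *On a generic, simple game, every confused learning model with dynamic or stationary pattern recognition converges almost surely to a PN pattern.*

## 5. A GENERAL CONVERGENCE RESULT

Simplicity enters only in the last step of our proof. Changing that step yields Sonsino's Proposition 7, which uses one more assumption.

*Assumption C.* Each $E\subseteq S$ has a threshold $T_E$ such that, whenever the last $T_E$ profiles lie in $E$, each player predicts a member of $E$ with probability one.

PROPOSITION 5. *Consider a learning model on a generic game that satisfies A.1, A.2, B.3–B.6, and C. Almost every path either converges to a PN pattern or eventually remains in a minimal closed subgame containing no PN.*

## 6. DISCUSSION

For dynamic recognition, the proof shows that B.1 can be dropped and that B.2 is needed only for patterns consisting of a single equilibrium.

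The proof is qualitative, as is the theorem. It uses the fact that A.2 applies to successors from the entire past, and it gives no estimate of the time to convergence. Sonsino's explicit routes remain useful for that purpose.

## APPENDIX: PROOFS OMITTED IN THE TEXT

Put $c=\min(\epsilon,\delta)^{|I|}$, and call $x$ *likely after* $h$ if $P(x\mid h)\ge c$. Given a path, a set $D$ of dates, and a string $w=w_0\cdots w_k$, let
$$D(w)=\{t\in D:\ s_t\cdots s_{t+k}=w\}.$$
We use two choices of $D$: all dates, and the breaks of the path. Call the path *fair* if, for both choices, every string $w=w_0\cdots w_k$, and every profile $x$,

> if $x$ is likely after $h_{t+k}$ for infinitely many $t\in D(w)$, then $D(wx)$ is infinite.

The following is a special case of the conditional Borel–Cantelli lemma.

LEMMA 4.1.1. *Almost every path is fair.*

*Proof.* Fix $w$, $x$, a choice of $D$, and an integer $N$. Call date $t+k$ a *trial* if $t\ge N$, $t\in D(w)$, and $x$ is likely after $h_{t+k}$. Whether a date is a trial is determined by the history through that date. Hence the probability that there are at least $n$ trials, and that none of the first $n$ is followed by $x$, is at most $(1-c)^n$. So it has probability zero that there are infinitely many trials and none is followed by $x$. Every unfair path lies in one of these countably many null events. ∎

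*Proof of Proposition 4.1.* Fix a fair path that does not converge to a PN pattern. The rest of the argument is deterministic.

**Step 1.** *One of the two choices of $D$ is infinite and satisfies, for all large $t\in D$ and all $k\ge0$,*
$$\psi(h_{t+k})=q\ne\theta\quad\Longrightarrow\quad f(q)\in\{s_{t+1},\dots,s_{t+k}\}.\tag{$*$}$$

If there are infinitely many breaks, let $D$ be the set of breaks. Then $(*)$ holds because $f(q)=s_{t+k+1-l(q)}$ by B.3 and $l(q)\le k$ by B.5. If the players are confused at all large dates, let $D$ be the set of all dates. Then $(*)$ is vacuous.

We rule out the remaining case, in which some pattern $p$ is recognized and no break occurs afterward. By B.6 the players then recognize the successive shifts of $p$ and every forecast comes true, so the path converges to $p$. Let $y$ be an entry of $p$, and let $w$ be a shift of $p$ beginning with $y$. The string $w$ occurs infinitely often, and by periodicity each late occurrence is followed by $y$. At the end of such an occurrence the forecast is therefore $y$, so $b(y)$ is likely by B.4. By fairness, applied to all dates, $b(y)$ follows $w$ infinitely often. Hence $b(y)=y$. Thus $p$ is a PN pattern, contrary to our choice of path.

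**Step 2.** *There are a profile $s$ and a closed subgame $Q$ such that $D(sx)$ is infinite for every $x\in Q$.*

Choose $s$ with $D(s)$ infinite, and define the nonempty sets
$$F=\{s_{j+1}:\ j\ge1,\ s_j=s\},\qquad Q=\prod_{i\in I}b^i(F).$$
Let $t\in D(s)$ be large. The players are confused at $h_t$, by $(*)$ with $k=0$. Every member of the finite set $F$ has already followed $s$ in $h_t$. By A.2, player $i$ therefore chooses each action in $b^i(F)$ with probability at least $\epsilon$. By independence, every $x\in Q$ is likely after $h_t$, and by fairness $D(sx)$ is infinite. In particular $Q\subseteq F$, so
$$b(Q)\subseteq b(F)\subseteq Q.$$

**Step 3.** *Some PN has arbitrarily long runs.*

Since the game is simple, $Q$ contains a PN $e$, and $D(se)$ is infinite. Suppose $D(se^k)$ is infinite for some $k\ge1$, and let $t$ be a large member. The history $h_{t+k}$ ends with $e$, and by $(*)$ the players either are confused or recognize a pattern with forecast $e$. By A.1 or B.4, respectively, $b(e)=e$ is likely after $h_{t+k}$. By fairness $D(se^{k+1})$ is infinite. By induction, $e^k$ occurs for every $k$. ∎

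*Proof of Proposition 4.2.* By B.2, a history ending with $T_e-1$ copies of a PN $e$ is followed by $b(e)=e$ with probability one. Almost every path containing such a run therefore converges to $e$. With Proposition 4.1, this proves the dynamic case.

It remains to check that a stationary model satisfies B.3–B.6. Assumption B.3 holds because $T_p\ge3$, B.4 holds with $\delta=1$, and B.6 holds because $T_{\mathrm{SH}(p)}=T_p$.

For B.5 we use an easy form of the two-period argument of Fine and Wilf (1965). Let $t$ be a break, with $\psi(h_{t-1})=p$ of length $a$. Suppose that $\psi(h_{t+k})$ is a pattern of length $m>k\ge0$. We have $a,m\le L$, and each recognition requires at least $3L-1$ periodic entries. So play has period $a$ on the dates $[t-3L+1,\,t-1]$, with $f(p)=s_{t-a}$. Since $k<L$, play also has period $m$ on $[t-2L+1,\,t]$. If $a=m$, this gives $s_t=s_{t-a}$. If $a\ne m$, then $a+m\le2L-1$, and
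$$s_t=s_{t-m}=s_{t-m-a}=s_{t-a}.$$
Either way $s_t=f(p)$, which is impossible at a break. ∎

*Proof of Proposition 5.* Fix a fair path that does not converge to a PN pattern. Steps 1 and 2 apply unchanged. Let $M\subseteq Q$ be a minimal closed subgame.

We claim that for each $k\ge1$ some string $w\in M^k$ has $D(sw)$ infinite. Step 2 gives the case $k=1$. Given such a $w$ and a large $t\in D(sw)$, property $(*)$ together with A.1 or B.4 makes $b(y)$ likely after $h_{t+k}$ for some entry $y$ of $w$. One $y$ serves for infinitely many $t$. By fairness $D(s\,w\,b(y))$ is infinite, and $b(y)\in M$. This proves the claim.

The path thus spends $T_M$ consecutive dates in $M$. By C and the closedness of $M$, almost every path that does so stays in $M$ forever. Finally, if $M$ contains a PN $e$, minimality gives $M=\{e\}$, and staying in $M$ is convergence to a PN pattern. ∎
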